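# Near-Optimal Convex Simple Bilevel Optimization: A Proof with One Reference Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the minimization of one composite convex function over the minimizers of another. Wang, Shi and Jiang showed that a bisection method finds an $(\epsilon_f,\epsilon_g)$-optimal solution in $\tilde{\mathcal O}(\max\{\sqrt{L_{f_1}/\epsilon_f},\sqrt{L_{g_1}/\epsilon_g}\})$ operations. Existing proofs of such bounds locate a root of a value function, so they must solve the subproblem at every trial level and bound the cost uniformly. We give a simpler proof that compares every computed point with one fixed point. It needs no value function, no relaxed problem, no subproblem minimizers and no compactness. Its only ingredient is the standard FISTA estimate, which we also prove. Under a different proximal oracle, the same comparison reduces the logarithmic factor to a double logarithm.

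## 1 INTRODUCTION

The subject of this paper is the simple bilevel problem

$$
({\rm P})\qquad \min_{x\in\mathbb R^n} f(x):=f_1(x)+f_2(x)\quad\text{s.t.}\quad x\in X_g^*:=\operatorname*{arg\,min}_{y\in\mathbb R^n}\ g(y):=g_1(y)+g_2(y).
$$

All four functions are convex. The terms $f_1,g_1$ are smooth, while $f_2,g_2$ may be nonsmooth and extended-valued. Write $p^*$ for the optimal value of (P), taken to be finite, and $g^*$ for the minimum of $g$. A point $\hat x$ is *$(\epsilon_f,\epsilon_g)$-optimal* if

$$
f(\hat x)\le p^*+\epsilon_f\quad\text{and}\quad g(\hat x)\le g^*+\epsilon_g .
$$

The method Bisec-BiO of Wang, Shi and Jiang (2024) computes such a point by bisection on a level $c$. At each level it applies an accelerated proximal gradient (APG) method to

$$
\min_x\ g(x)\quad\text{s.t.}\quad f(x)\le c. \tag{1}
$$

Their analysis introduces the optimal value $\bar g(c)$ of (1) and identifies $p^*$ as the leftmost root of $\bar g(c)=g^*$. It then estimates $\bar g(c)$ from both sides at every trial level. The upper end of the search interval is interpreted through a second, relaxed problem.

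The delicate step in this plan is the cost of estimating $\bar g(c)$. The APG bound used there involves the distance to a minimizer of (1). This minimizer moves with $c$ and need not exist.

### 1.1 Our Approach

Our observation is that $\bar g(c)$ need not be estimated. Let $x^*$ solve (P).

If $c\ge p^*$, then $x^*$ itself solves (1). A fixed number of APG steps therefore brings $g$ close to $g^*$, and the method lowers the upper end of its interval. If $c<p^*$, then both of the method's possible decisions are harmless, so it does not matter how badly (1) is solved. Thus $x^*$ is the only point with which anything must be compared.

The contributions are as follows.

- We prove the main theorem of Wang et al. (2024) for the same algorithm, assumptions and oracle, with the same logarithmic factor. The complete proof is in Appendices A and C.1.
- The same lines show that the oracle can be replaced by FISTA with a fixed iteration budget, set by the distance to one solution of (P). This covers instances where FISTA cannot solve (1) at the accelerated rate (Appendix B).
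- If the proximal mapping of $g_2+\lambda f_2$ is available, a different search needs only $\mathcal O(\log\log(1/\epsilon_f))$ APG calls (Section 4). The main proof does not use this result.

**Table 1:** Ingredients of the near-optimal analyses. The two middle rows concern other algorithms with other oracles.

| Reference | Auxiliary objects | Subproblem accuracy needed at | Inner cost controlled by |
|---|---|---|---|
| Wang et al. (2024) | $\bar g$, relaxed problem | every trial level | a minimizer of each subproblem |
| Zhang et al. (2024) | min–max value function, relaxed problem | every trial level | a compact domain |
| Jiang et al. (2024) | $\bar g$, Lagrangian dual | every trial level | a compact domain |
| **This paper** | none | levels $c\ge p^*$ only | one solution of (P) |

### 1.2 Related Work

One group of methods searches over levels of $f$, as in Nesterov (2018, Section 2.3) and Doron and Shtern (2023). After Wang et al. (2024), near-optimal rates without a level-set oracle were obtained by Zhang et al. (2024) for smooth or Lipschitz objectives, and by Jiang et al. (2024) for composite ones. Both assume compactness. Zhang et al. point out that they use it to bound all inner solves uniformly, and that the original analysis may face the same issue. Our loop invariant is essentially display (15) of Jiang et al., who maintain it through estimates of $\bar g$. What is new here is maintaining it without those estimates.

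A second group works with the regularized objective $g+\lambda f$. For general convex objectives without an error bound, these methods need $\tilde{\mathcal O}(1/\epsilon)$ steps; see Song et al. (2026). In this setting, Merchav et al. (2024, display (2.1)) already evaluate the FISTA bound at a bilevel solution. The bound is due to Beck and Teboulle (2009), and its validity at points other than minimizers is known (Tseng, 2008; Bauschke et al., 2020, Lemma 3.2).

Section 4 combines three known devices: bisection on a multiplier (e.g., Xu, 2020), bisection on the logarithm of a parameter (Carmon and Hinder, 2022), and mixing two Lagrangian solutions (e.g., Jain and Vazirani, 2001).

## 2 PRELIMINARIES

Every subproblem minimizes a sum $\varphi=\varphi_1+\varphi_2$. Here $\varphi_1:\mathbb R^n\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $L>0$, and $\varphi_2$ is proper, lower semicontinuous and convex. We call $\varphi_2$ *proximal-friendly* if the proximal mappings of its positive multiples are available as unit operations.

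FISTA is recalled in Appendix A. Each step uses one gradient and one proximal mapping, and the iterates $x_1,x_2,\dots$ lie in $\operatorname{dom}\varphi$.

**Lemma 1.** *For every $z\in\operatorname{dom}\varphi$ and $k\ge1$, FISTA started at $x_0$ satisfies*

$$
\varphi(x_k)\le\varphi(z)+\frac{2L\|x_0-z\|^2}{(k+1)^2}.
$$

**Definition 1.** Fix $R>0$. The oracle $\tilde x={\rm APG}(\varphi_1,\varphi_2,L,x_0,\epsilon)$ returns a FISTA iterate $x_k$ with $1\le k\le N:=\lceil R\sqrt{2L/\epsilon}\rceil$. We allow either of two settings.

- **(A)** Every output is promised to be an $\epsilon$-minimizer of $\varphi$. This is the oracle of Wang et al. (2024), with $R$ naming the constant in their $\mathcal O(\sqrt{L/\epsilon})$.
- **(B)** Nothing is promised and $k=N$. Some solution $x^*$ of (P) lies within distance $R$ of the starting points used.

A *reference point* is any $z\in X_g^*\cap\operatorname{dom}f$ in setting (A), and is $z=x^*$ in setting (B). In both settings, $p^*$ is the infimum of $f$ over the reference points. Moreover, every reference point $z$ and every oracle call satisfy

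$$
g(z)=g^*,\qquad \varphi(\tilde x)\le\varphi(z)+\epsilon. \tag{2}
$$

The inequality holds by definition in (A) and by Lemma 1 in (B). It is trivial if $\varphi(z)=+\infty$.

### 2.1 Assumptions

Let $\delta_c$ be the indicator function of $\{x:f(x)\le c\}$, and put $h_c:=g_2+\delta_c$. Then (1) is the minimization of $g_1+h_c$. The hypotheses are those of Wang et al. (2024).

**Assumption 1.**

- (i) $f_1,g_1:\mathbb R^n\to\mathbb R$ are convex, with $L_{f_1}$- and $L_{g_1}$-Lipschitz gradients.
- (ii) $f_2,g_2$ are proper, lower semicontinuous, convex and proximal-friendly.
- (iii) $f^*:=\inf f$ and $g^*$ are finite.
- (iv) $h_c$ is proximal-friendly for every $c$.

**Remark 1.** Wang et al. also require $g$ to have several minimizers, which we do not use. If $h_c\equiv+\infty$, we agree that the proximal call reports this, and we read $g(\tilde x_c)$ below as $+\infty$.

## 3 MAIN ALGORITHM AND CONVERGENCE ANALYSIS

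### 3.1 Bisection Method

Algorithm 1 is the method of Wang et al., with the name $\hat x$ given to the point that defines $u$. As in their paper, the initial value $u=f(\tilde x_g)$ is understood to be finite, since otherwise there is no first midpoint. This is automatic when $\operatorname{dom}g\subseteq\operatorname{dom}f$.

> **Algorithm 1** (Bisec-BiO; Wang et al., 2024)
>
> 1. Compute $\tilde x_f={\rm APG}(f_1,f_2,L_{f_1},x_0^f,\epsilon_f/2)$ and $\tilde x_g={\rm APG}(g_1,g_2,L_{g_1},x_0^g,\epsilon_g/2)$.
> 2. Set $l=f(\tilde x_f)-\epsilon_f/2$, $\hat x=\tilde x_g$ and $u=f(\hat x)$.
> 3. While $u-l>\epsilon_f$:
>    - Set $c=(l+u)/2$ and $\tilde x_c={\rm APG}(g_1,h_c,L_{g_1},x_0^c,\epsilon_g/2)$.
>    - If $g(\tilde x_c)>g(\tilde x_g)+\epsilon_g/2$, set $l=c$.
>    - Otherwise set $\hat x=\tilde x_c$ and $u=f(\hat x)$.
> 4. Return $\hat x$.

### 3.2 Convergence Analysis under Assumption 1

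Let $l_0,u_0$ be the values assigned in Step 2, and put

$$
J:=\big\lceil\log_2\max\{1,(u_0-l_0)/\epsilon_f\}\big\rceil .
$$

**Theorem 1.** *Let Assumption 1 hold. In either setting of Definition 1, Algorithm 1 returns an $(\epsilon_f,\epsilon_g)$-optimal solution of (P). It uses $\mathcal O(J+1)$ function values and at most*

$$
\Big\lceil 2R\sqrt{L_{f_1}/\epsilon_f}\Big\rceil+(J+1)\Big\lceil 2R\sqrt{L_{g_1}/\epsilon_g}\Big\rceil \tag{3}
$$

*FISTA steps. Suppressing the logarithmic factor $J+1$, the total number of function, gradient and proximal evaluations is*

$$
\tilde{\mathcal O}\Big(\max\Big\{\sqrt{L_{f_1}/\epsilon_f},\ \sqrt{L_{g_1}/\epsilon_g}\Big\}\Big).
$$

In setting (A), this is Theorem 1 of Wang et al. (2024), and $J$ is the logarithm in their proof. Attainment of $p^*$ is not needed there. Setting (B) removes the promise on the oracle. It does not require $f$ to have an unconstrained minimizer, nor (1) to have a solution for $c<p^*$.

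**Remark 2.** Wang et al. treat $u_0-l_0$ as a constant. For $\epsilon_f\le1$, this is justified whenever $f$ is bounded above on bounded subsets of $\operatorname{dom}g$, for example when $f$ is real-valued. Indeed, $l_0\ge f^*-\epsilon_f/2$, and $\tilde x_g$ stays in a ball independent of the tolerances (Appendix A).

## 4 CONVERGENCE ANALYSIS UNDER OTHER ASSUMPTIONS

Wang et al. ask whether the logarithmic factor can be removed. Inequality (2) gives a partial answer when Assumption 1(iv) is exchanged for the usual oracle of regularization methods.

**Assumption 2.** The function $g_2+\lambda f_2$ is proximal-friendly for every $\lambda>0$.

This follows from Assumption 1(ii) if $f_2\equiv0$ or $g_2\equiv0$, as in all three experiments of Wang et al. Put $\eta=\epsilon_g/3$ and $\lambda_j=2^{-j}\eta/\epsilon_f$ for integers $j\ge0$. Define

$$
\begin{aligned}
\tau&=g\big({\rm APG}(g_1,g_2,L_{g_1},x_0,\eta)\big)+2\eta,\\
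w_j&={\rm APG}(g_1+\lambda_jf_1,\ g_2+\lambda_jf_2,\ L_{g_1}+\lambda_jL_{f_1},\ x_0,\ \eta).
\end{aligned}
$$

Say that $j$ *passes* if $g(w_j)\le\tau$, and *fails* otherwise.

> **Algorithm 2**
>
> 1. If $0$ passes, return $w_0$.
> 2. Try $j=1,2,4,\dots$ until an index passes.
> 3. Bisect the integers between $0$ and that index, keeping a failing left end and a passing right end, until the ends are $j-1$ and $j$.
> 4. Return $\hat x=\alpha w_{j-1}+(1-\alpha)w_j$, where $\alpha\in[0,1)$ solves $\alpha g(w_{j-1})+(1-\alpha)g(w_j)=\tau$.

**Theorem 2.** *Let Assumptions 1(i)–(iii) and 2 hold, and put $\Delta=\max\{1,(p^*-f^*)/\epsilon_f\}$. In either setting of Definition 1, Algorithm 2 returns an $(\epsilon_f,\epsilon_g)$-optimal solution of (P). It makes $\mathcal O(1+\log_2\log_2(2\Delta))$ oracle calls, each with at most*

$$
\Big\lceil R\sqrt{2L_{f_1}/\epsilon_f+6L_{g_1}/\epsilon_g}\Big\rceil
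$$

*FISTA steps.*

## 5 CONCLUSION

The near-optimal guarantee for Bisec-BiO follows from the FISTA estimate at one reference point. Subproblems below the optimal level need no accuracy guarantee, which removes both the value function and the need to control their minimizers. The same comparison gives a doubly logarithmic overhead under Assumption 2. We do not know whether a constant overhead is possible.

## A FISTA AND ITS CONVERGENCE ESTIMATE

Define

$$
Q_y(w)=\varphi_1(y)+\langle\nabla\varphi_1(y),w-y\rangle+\tfrac L2\|w-y\|^2+\varphi_2(w).
$$

Starting from $t_1=1$ and $y_1=x_0$, FISTA computes

$$
x_k=\operatorname*{arg\,min}_w Q_{y_k}(w),\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad y_{k+1}=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1}).
$$

In particular, $t_{k+1}^2-t_{k+1}=t_k^2$ and $t_k\ge(k+1)/2$. The following argument is the standard one, included to keep the paper self-contained.

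*Proof of Lemma 1.* Smoothness and convexity of $\varphi_1$ give $\varphi\le Q_y\le\varphi+\frac L2\|\cdot-y\|^2$. Since $Q_{y_k}$ is $L$-strongly convex with minimizer $x_k$, for all $w$ we have

$$
\varphi(x_k)+\tfrac L2\|w-x_k\|^2\le Q_{y_k}(w)\le\varphi(w)+\tfrac L2\|w-y_k\|^2. \tag{4}
$$

Put $v_0=x_0$ and, for $k\ge1$,

$$
v_k=t_kx_k-(t_k-1)x_{k-1},\qquad E_k=t_k^2\big(\varphi(x_k)-\varphi(z)\big)+\tfrac L2\|z-v_k\|^2 .
$$

The update for $y_k$ says that $t_ky_k-(t_k-1)x_{k-1}=v_{k-1}$. So the point $w=(z+(t_k-1)x_{k-1})/t_k$ satisfies $t_k(w-x_k)=z-v_k$ and $t_k(w-y_k)=z-v_{k-1}$. With this $w$, (4) becomes

$$
E_k\le t_k^2\big(\varphi(w)-\varphi(z)\big)+\tfrac L2\|z-v_{k-1}\|^2 .
$$

For $k=1$ we have $w=z$, so $E_1\le\frac L2\|z-x_0\|^2$. For $k\ge2$, convexity bounds the first term on the right by $(t_k^2-t_k)(\varphi(x_{k-1})-\varphi(z))$, so $E_k\le E_{k-1}$. Hence $\varphi(x_k)-\varphi(z)\le L\|z-x_0\|^2/(2t_k^2)$, which proves the lemma. ∎

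For Remark 2, let $z$ minimize $\varphi$. The bound on $E_k$ puts every $v_k$ in the ball of radius $\|x_0-z\|$ about $z$. By induction the ball also contains $x_k$, which is a convex combination of $x_{k-1}$ and $v_k$.

## B MOTIVATING EXAMPLE

This example shows that solving (1) at every trial level can cost more than Theorem 1 allows. It is not used in the proofs.

**Example 1.** Write $x=(a,b)\in\mathbb R^2$. Let $f_1=a^2$, $f_2=0$ and $g_1=(1-a)^2$, with $L_{f_1}=L_{g_1}=2$. Let $g_2$ be the closed convex function equal to $(1-a)^2/b$ for $b>0$, to $0$ at $(1,0)$, and to $+\infty$ elsewhere. Start every call at $x_0=(0,1)$.

Here $X_g^*=\{1\}\times[0,\infty)$ and $p^*=1$. Setting (B) applies with $x^*=(1,1)$ and $R=1$. As the tolerances tend to zero, $l_0\to0$ and $u_0\to1$, so the first trial level tends to $1/2$.

Fix $0\le c<1$, and put $\varphi=g+\delta_c$ and $m=(1-\sqrt c)^2$. On its domain, $\varphi(a,b)\ge m(1+1/b)$, with equality at $a=\sqrt c$. Thus $\inf\varphi=m$ is not attained.

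Now apply (4) with $w=x_{k-1}$, as in Bauschke et al. (2020, Lemma 5.2). Since $y_1=x_0$ and $\|y_k-x_{k-1}\|\le\|x_{k-1}-x_{k-2}\|$ for $k\ge2$, induction gives

$$
\varphi(x_k)+\|x_k-x_{k-1}\|^2\le\varphi(x_0)=2 .
$$

The second coordinate of $x_k$ is therefore at most $1+\sqrt2\,k$, and

$$
\varphi(x_k)-\inf\varphi\ge\frac m{1+\sqrt2\,k}.
$$

So FISTA needs $\Omega(1/\epsilon_g)$ steps to solve the first subproblem to accuracy $\epsilon_g/2$. With the fixed budget of setting (B), Algorithm 1 still succeeds within the bound (3).

## C PROOF OF THE MAIN THEOREMS

### C.1 Proof of Theorem 1

Every point stored as $\hat x$ satisfies $g(\hat x)\le g(\tilde x_g)+\epsilon_g/2$, which is at most $g^*+\epsilon_g$ by (2).

Fix a reference point $z$. We claim that $l\le f(z)$ throughout. Initially this is (2) for $\varphi=f$. If a trial level satisfies $c\ge f(z)$, then $\delta_c(z)=0$, and (2) for $\varphi=g+\delta_c$ gives

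$$
g(\tilde x_c)\le g^*+\epsilon_g/2\le g(\tilde x_g)+\epsilon_g/2,
$$

so $l$ is not changed. Thus $l$ moves only to levels below $f(z)$, which proves the claim.

Each pass of the loop sets either $l=c$ or $u=f(\tilde x_c)\le c$, so it at least halves $u-l$. The loop therefore ends within $J$ passes, and adding the oracle budgets gives (3). Function values are needed only at the oracle outputs, of which there are at most $J+2$. On exit,

$$
f(\hat x)=u\le l+\epsilon_f\le f(z)+\epsilon_f .
$$

Taking the infimum over reference points gives $f(\hat x)\le p^*+\epsilon_f$. ∎

### C.2 Proof of Theorem 2

Put $F_j=f(w_j)-p^*$ and $G_j=g(w_j)-g^*\ge0$. Applying (2) and taking the infimum over reference points gives

$$
G_j+\lambda_jF_j\le\eta,\qquad 2\eta\le\tau-g^*\le3\eta=\epsilon_g. \tag{5}
$$

Since $F_j\ge-\Delta\epsilon_f$, we have $G_j\le\eta(1+2^{-j}\Delta)$. Every $j\ge\log_2\Delta$ therefore passes, and Step 2 stops at an index at most $\max\{1,2\log_2\Delta\}$. This gives the number of calls in Steps 2 and 3. The cost of each call follows from Definition 1 and $\lambda_j\le\eta/\epsilon_f$.

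If $0$ passes, then $G_0\le\epsilon_g$ and $F_0\le\eta/\lambda_0=\epsilon_f$, as required. Otherwise, both indices $i\in\{j-1,j\}$ of Step 4 satisfy

$$
G_i+2\lambda_jF_i\le2\eta .
$$

For $i=j-1$, this follows from (5) because $\lambda_{j-1}=2\lambda_j$. For $i=j$, double the first inequality in (5) and use $G_j\ge0$. Averaging with weights $\alpha$ and $1-\alpha$, and using convexity of $f$, we obtain

$$
2\lambda_j\big(f(\hat x)-p^*\big)\le2\eta-(\tau-g^*)\le0 .
$$

Finally, convexity of $g$ gives $g(\hat x)\le\tau\le g^*+\epsilon_g$. ∎
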